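# Stochastic Multiplicative Weights with Rate 1/√t Plays Nash in Distribution in Almost Every Zero-Sum Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents in a repeated network zero-sum game run the multiplicative weights update (MWU), sample their actions, and learn from the realized payoff vectors. We prove that with the standard learning rates $r_i/\sqrt t$, in every such game with a unique Nash equilibrium, the last iterate converges in law. Moreover, the distribution of each agent's action on day $t$ converges to her equilibrium strategy. No averaging, optimism or added regularization is used. If payoffs are rational, the equilibrium gap of the action distributions decays polynomially, and uniqueness can be replaced by the existence of a fully mixed equilibrium. For these rational games we also treat a small fixed learning rate $\eta$: the action distributions on day $T$ approach equilibrium when $\eta^{-2}\ll T\ll\eta^{-3}$.

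## 1 Introduction

The classical link between learning and the minimax theorem concerns time averages. When agents in a zero-sum game use MWU with a suitable learning rate, their empirical frequencies approach equilibrium [9, 16]. Results about a single day have mostly been negative. Deterministic MWU with a fixed rate moves away from an interior equilibrium [2] and expands volume [10]. Its continuous-time limit is recurrent [20, 25] and can be chaotic [26].

Sampling appears to make matters worse. Bailey, Nagarajan and Piliouras [1] study MWU with sampled actions and a small fixed rate. In two-agent games with distinct payoffs, they show that the time-averaged law of the strategies concentrates on pure profiles. They read this as a sharp conflict with equilibrium theory, and they leave decreasing rates open. Muthukumar, Phade and Sahai [23] rule out almost sure convergence to equilibrium in competitive $2\times2$ games, for a class of algorithms that includes MWU with rate $1/\sqrt t$. Brownian payoff shocks also drive learning toward pure strategies [8], and [12] studies the fixed-rate chain in general games. The usual way to obtain last-iterate convergence is to change the algorithm, through optimism [13] or added regularization [7].

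A mixed equilibrium, however, predicts the *probability* of each action. None of these negative results decides whether that prediction is correct.

*Does the day-to-day behavior of stochastic MWU have a limiting distribution? If so, with what probability does an agent play a given action on a given late day?*

**Our results and techniques.** We answer both questions for the rates $r_i/\sqrt t$, with arbitrary constants $r_i>0$, in every network zero-sum game with a unique equilibrium. The strategies converge in law, and the limiting action probabilities are exactly the Nash probabilities (Theorem 1). This holds even though almost every trajectory is dense in the face that supports the equilibrium (Corollary 2). For rational payoffs we obtain a polynomial rate (Theorem 3). To our knowledge these are the first last-iterate convergence theorems for unmodified stochastic MWU in zero-sum games with mixed equilibria.

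We then return to the fixed-rate model of [1]. For rational games with a unique or a fully mixed equilibrium, the action probabilities are asymptotically Nash on every day with $\eta^{-2}\ll T\ll\eta^{-3}$ (Theorem 5). If the equilibrium is unique and the game has no ties, then on most of these days each agent holds a nearly pure strategy, and *which* one she holds is distributed according to the equilibrium (Theorem 6).

The dynamics combine a fast conservative flow with slow sampling noise. The flow may have both chaotic and regular regions, so we assume nothing about its ergodic behavior. We work instead with all of its Sobolev first integrals, an idea from the theory of diffusions with large incompressible drift [3, 4, 11, 15]. Our process is a lattice chain whose noise degenerates near pure strategies, so we prove the required estimates directly. The rate and the fixed-rate theorem come from a discrete commutator identity for dilations of the payoff space, in the spirit of Mourre's method [22].

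## 2 Preliminaries & Model

### 2.1 Network Zero-Sum Games

Agent $i\in\{1,\dots,N\}$ has a finite action set $\mathcal S_i$ and a simplex $\mathcal X_i$ of mixed strategies. Put $\mathcal X=\prod_i\mathcal X_i$, and let $e_s\in\mathcal X$ be the vertex given by the pure profile $s$. The pairwise payoff matrices form a block matrix $A$ with zero diagonal blocks and $A^\top=-A$. Agent $i$ earns $\langle x_i,(Ax)_i\rangle$.

The total gain available from best responses is
$$\operatorname{gap}(x)=\max_{x'\in\mathcal X}\langle x',Ax\rangle .$$
It vanishes exactly at Nash equilibria. Let $\Pi$ be the orthogonal projection onto $\mathcal V=\{z:\sum_kz_{ik}=0\text{ for all }i\}$. Since $\langle x,Ax\rangle=0$, we have $\operatorname{gap}(x)\le C|\Pi Ax|$.

We consider games that satisfy one of two conditions.

- **(U)** The Nash equilibrium is unique.
- **(R)** The payoffs are rational and some Nash equilibrium is fully mixed.

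Almost every two-agent zero-sum game satisfies (U) [5]. A game has *no ties* if the entries of $(Ae_s)_i$ are distinct for every $i$ and $s$.

### 2.2 Stochastic MWU

Fix a fully mixed initial profile $x^0$ and constants $r_i>0$, and define
$$x_{ik}(z)=\frac{x^0_{ik}e^{r_iz_{ik}}}{\sum_lx^0_{il}e^{r_iz_{il}}},\qquad p_s(z)=\prod_ix_{is_i}(z),\qquad a_s=\Pi Ae_s .$$
Starting from $Y^1=0$, the agents follow
$$Z^t=\eta_tY^t,\qquad X^t=x(Z^t),\qquad s^t\sim p(Z^t),\qquad Y^{t+1}=Y^t+a_{s^t}.\tag{Stochastic MWU}$$
Thus $Y^t$ records cumulative payoffs, and agent $i$ has learning rate $r_i\eta_t$. The projection does not affect the strategies. We study the *anytime* schedule $\eta_t=t^{-1/2}$ and the *fixed* schedule $\eta_t=\eta\le1$. Note that $\mathbb P(s_i^t=k)=\mathbb EX^t_{ik}$.

### 2.3 Divergence from a Nash Equilibrium

For an equilibrium $x^*$, put
$$H=\sum_iH_i,\qquad H_i(z)=r_i^{-1}D_{KL}(x_i^*\,\|\,x_i(z)).$$
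Then $\nabla H=x(z)-x^*$. The mean increment of $Y^t$ is $v(Z^t)$, where $v=\sum_sp_sa_s=\Pi Ax(\cdot)$.

Suppose $x^*$ is fully mixed, and let $\bar A=\Pi A\Pi$. Then $a_s=\bar A(e_s-x^*)$, so the process stays in the range $\mathcal Y$ of $\bar A$. Also $v=\bar A\nabla H$. Antisymmetry gives the familiar conservation laws [20, 25] on $\mathcal Y$:
$$v\cdot\nabla H=0,\qquad \operatorname{div}v=0.\tag{1}$$

## 3 Convergence in Distribution

**Theorem 1.** *Let a network zero-sum game satisfy (U) or (R), and let $\eta_t=t^{-1/2}$. Then $X^t$ converges in distribution to a law $\nu$, and it has the same limit conditionally on any finite history. The mean $\bar x$ of $\nu$ is a Nash equilibrium. In particular, for every agent $i$ and action $k$,*
$$\lim_{t\to\infty}\mathbb P(s_i^t=k)=\bar x_{ik}.$$
*Under (U), $\nu$ is equivalent to Lebesgue measure on the smallest face $\mathcal X^*$ of $\mathcal X$ that contains the equilibrium.*

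The law $\nu$ may depend on $x^0$ and the $r_i$. The Nash conclusion concerns each agent's action distribution. We do not assert that different agents' actions become independent.

**Corollary 2.** *Under (U) and the anytime schedule, almost surely every point of $\mathcal X^*$ is a limit point of $(X^t)$.*

*Proof.* Let $O$ be an open set meeting $\mathcal X^*$. Given any finite history, $O$ is visited infinitely often with probability at least $\nu(O)>0$. By Lévy's zero–one law this event has probability one. Apply this to a countable base. ∎

So unless the equilibrium is pure, the strategies themselves do not converge. The next theorem quantifies the convergence of the action distributions.

**Theorem 3.** *In the setting of Theorem 1, suppose the payoffs are rational. There are $C,\alpha>0$, depending on the game, $x^0$ and the $r_i$, such that $\operatorname{gap}(\mathbb EX^t)\le Ct^{-\alpha}$ for all $t$.*

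For fully mixed equilibria, the proofs are in Appendices B and C. Appendix F reduces the remaining case to this one, by showing that actions outside the equilibrium support are eventually abandoned.

### 3.1 Constructing the Limit in the Dual Space

Assume (U) or (R), with $x^*$ fully mixed. The differences $a_s-a_{s'}$ generate a lattice of full rank in $\mathcal Y$. Under (R) this follows from rationality. Under (U), $\bar A$ is injective on $\mathcal V$, since otherwise $x^*$ could be moved along its kernel. The group is then a linear isomorphic image of the integer points of $\mathcal V$, and $\mathcal Y=\mathcal V$.

Choose coordinates in which $\mathcal Y=\mathbb R^d$ and the lattice is $\mathbb Z^d$. The case $d=0$ is trivial. Then $Z^t$ lies in a deterministic translate $\mathbb L_t$ of $\eta_t\mathbb Z^d$, and
$$Z^{t+1}=\lambda_t(Z^t+\eta_ta_{s^t}),\qquad\lambda_t=(1+2\gamma\eta_t^2)^{-1/2}.$$
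Here $\gamma=\frac12$ for the anytime schedule and $\gamma=0$ for the fixed one.

With $M=\sum_sp_sa_sa_s^\top$, one step changes the expectation of a smooth, compactly supported $f$ by
$$\eta_t\,v\cdot\nabla f+\eta_t^2\,\mathcal Lf+O(\eta_t^3),\qquad\mathcal Lf=\tfrac12\operatorname{tr}(M\nabla^2f)-\gamma z\cdot\nabla f .$$
Write $W^k$ for the $L^2$ Sobolev space of order $k$. A *first integral* is a function $f\in W^1_{\rm loc}$ with $v\cdot\nabla f=0$. The weak form of $\int\rho\,\mathcal Lf$ is
$$\mathcal B(\rho,f)=-\int\Big(\tfrac12\operatorname{div}(\rho M)+\gamma\rho z\Big)\cdot\nabla f .$$

**Theorem 4.** *In this setting, take the anytime schedule. Exactly one probability density $\pi\in W^1(\mathbb R^d)$ is a first integral and satisfies*
$$\mathcal B(\pi,f)=0\quad\text{for every compactly supported first integral }f.\tag{2}$$
*It is positive almost everywhere. From any starting time and state, $Y^t/\sqrt t$ converges in law to $\pi$.*

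The Nash property follows from this theorem. The density $\pi$ is invariant under the flow of $v$, and the orbits of this flow are bounded. So the mean velocity $\int v\pi=\Pi A\bar x$ is zero.

## 4 Fixed Learning Rates and Pure Strategies

With a fixed rate there is no factor pulling $Z^t$ toward the origin. Nevertheless, we show that the law of $Z^T$ becomes insensitive to long shifts of $T$. This transfers the equilibrium property from time averages to individual days.

**Theorem 5.** *Let a network zero-sum game have rational payoffs and satisfy (U) or (R). Use the fixed schedule, and let $\eta\to0$ and $T=T(\eta)$ satisfy $\eta^2T\to\infty$ and $\eta^3T\to0$. Then $\operatorname{gap}(\mathbb EX^T)\to0$.*

This covers the tunings $\eta=T^{-a}$ with $\frac13<a<\frac12$. The proof is in Appendix D.

Under (U), let $\sigma_i$ be the law on $\mathcal X_i$ that gives mass $x^*_{ik}$ to the pure strategy $k$. Let $d_W$ be the 1-Wasserstein distance.

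**Theorem 6.** *Let a network zero-sum game satisfy (U) and have no ties.*

1. *Under the hypotheses of Theorem 5, $\frac1T\sum_{t\le T}d_W(\operatorname{Law}(X_i^t),\sigma_i)\to0$ for every $i$.*
2. *Under the anytime schedule with all $r_i=r$, the $i$th marginal of $\nu$ converges to $\sigma_i$ as $r\to\infty$.*

Part 1 averages distances, so it describes all but $o(T)$ individual days. In these regimes the pure play observed in [1] is consistent with equilibrium. The history of play takes the role of the payoff perturbations in Harsanyi's purification theorem [19]. The proof is in Appendix E.

## 5 Conclusion

In almost every two-agent zero-sum game, stochastic MWU with rate $1/\sqrt t$ has a limiting law, and its action probabilities converge to the minimax strategies. Three questions remain open here. We do not treat games outside (U) and (R). The exponent in Theorem 3 is not explicit. Finally, Theorem 5 does not cover $T\to\infty$ at a single fixed value of $\eta$.

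## A Estimates for the Dual-Space Markov Chain

Appendices A–E use the setting of Section 3.1. The chain may start at any time from any point. Constants $c,C>0$ never depend on $\eta_t$ or on the position of the lattice. We often omit the subscript $t$.

All derivatives of positive order of $H$ and $\log p_s$ are bounded. For some $C_0>0$,
$$|z|\le C(1+H),\qquad p_s^2\ge ce^{-C_0H},\qquad|z\cdot\nabla H-H|\le C,\qquad\sum_sp_s(z\cdot\nabla\log p_s)^2\le C.\tag{3}$$
The first two bounds hold because $x^*$ is fully mixed. For the other two, put $\xi_{ik}=\log(x_{ik}(z)/x^0_{ik})$ and use
$$z\cdot\nabla H-H=\sum_ir_i^{-1}\langle x_i,\xi_i\rangle-H(0),\qquad z\cdot\nabla\log p_s=\sum_i\big(\xi_{is_i}-\langle x_i,\xi_i\rangle\big).$$
The third bound implies $|H(\lambda z)-\lambda H(z)|\le C|1-\lambda|$ for $\frac12\le\lambda\le2$.

On $\mathbb L_t$, let $\langle f,g\rangle=\eta_t^d\sum_zf(z)g(z)$. The transition operator and its adjoint are
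$$P_tg(z)=\sum_sp_s(z)\,g(\lambda(z+\eta a_s)),\qquad P_t^*\rho(z)=\lambda^{-d}\sum_s(p_s\rho)(z/\lambda-\eta a_s).$$
Write $\operatorname{Var}_tg=P_t(g^2)-(P_tg)^2$. The density $\rho_t(z)=\eta_t^{-d}\,\mathbb P(Z^t=z)$ satisfies $\rho_{t+1}=P_t^*\rho_t$. The *slow length* of a time interval $I$ is $|I|=\sum_{t\in I}\eta_t^2$. A *cutoff* is a smooth, compactly supported function of $H$ with values in $[0,1]$.

For a lattice function $g$, let $\hat g$ be its multilinear interpolation and $\nabla^\eta g$ its vector of forward difference quotients. Put $\beta_0=2+2C_0$ and $\beta_1=4\beta_0+2C_0$, and define
$$\|g\|_\beta^2=\langle e^{\beta H},|g|^2\rangle,\qquad\|g\|_-^2=\|g\|_{-\beta_0}^2+\|\nabla^\eta g\|_{-\beta_0}^2,\qquad\|g\|_+^2=\|g\|_{2\beta_0}^2+\|\nabla^\eta g\|_{2\beta_0}^2 .$$
Then $\|\hat g\|_{W^1}\le C\|g\|_+$, and $\|\hat g\|_{W^1(B)}\le C_B\|g\|_-$ on each ball $B$. Since the $a_s-a_{s'}$ generate $\mathbb Z^d$,
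$$\eta^2|\nabla^\eta g(z)|^2\le C\sum_{|z'-z|\le C\eta}\ \sum_{s,s'}\big(g(z'+\eta(a_s-a_{s'}))-g(z')\big)^2.\tag{4}$$

**Lemma 7.** *For $\beta\ge0$ we have $P_te^{\beta H}\le e^{C_\beta\eta^2+\lambda\beta H}$. If $Z^{t_0}=z$, then*
$$\log\mathbb Ee^{\beta H(Z^t)}\le\begin{cases}\beta\sqrt{t_0/t}\,H(z)+C_\beta&\text{(anytime)},\\ \beta H(z)+C_\beta\eta^2(t-t_0)&\text{(fixed)}.\end{cases}$$

*Proof.* We have $H(\lambda(z+\eta a_s))=\lambda H(z)+\lambda\eta\,a_s\cdot\nabla H(z)+O(\eta^2)$. The middle term has mean zero by (1), which gives the first claim. By Jensen's inequality, $\ell_t=\log\mathbb Ee^{\beta H(Z^t)}$ satisfies $\ell_{t+1}\le\lambda_t\ell_t+C_\beta\eta_t^2$. Iterate. ∎

**Lemma 8.** *Suppose $0\le g_t\le1$ and $g_t\le P_tg_{t+1}$ for $t\in I$. Then*
$$\sum_{t\in I}\langle e^{-H},P_tg_{t+1}-g_t\rangle+\sum_{t\in I}\eta_t^2\|g_{t+1}\|_-^2\le C(1+|I|).$$

*Proof.* Since $\operatorname{div}(ve^{-H})=0$, Taylor expansion gives $P_t^*e^{-H}\le(1+C\eta^2)e^{-H}$. So the first sum is at most a telescoping sum plus $C|I|$. The same bound applies to $g_t^2$, and $P_t(g_{t+1}^2)-g_t^2\ge\operatorname{Var}_tg_{t+1}$. Finally, (3) and (4) give $\langle e^{-H},\operatorname{Var}_tg\rangle\ge c\eta^2\|\nabla^\eta g\|_{-\beta_0}^2$. ∎

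The next lemma adapts Nash's smoothing argument [24].

**Lemma 9.** *For every signed $\rho$,*
$$\|P_t^*\rho\|_{\beta_1}^2+c\eta^2\|\rho\|_+^2\le(1+C\eta^2)\|\rho\|_{\beta_1}^2.\tag{5}$$
*There is also a constant $\beta_2$ with the following property. Suppose $\mathbb Ee^{\beta_2H(Z^t)}\le K$ throughout $I$ and throughout an immediately preceding interval of slow length at least one. Then*
$$\sup_{t\in I}\|\rho_t\|_{\beta_1}\le C_K,\qquad\sum_{t\in I}\eta_t^2\|\rho_t\|_+^2\le C_K(1+|I|).$$

*Proof.* Write $P^*\rho(z)=\sum_sw_s\rho(z_s)$, with $z_s=z/\lambda-\eta a_s$ and $w_s=\lambda^{-d}p_s(z_s)$. By (1), $m=\sum_sw_s=1+O(\eta^2)$. Also
$$(P^*\rho)^2=m\,P^*(\rho^2)-\tfrac12\sum_{s,s'}w_sw_{s'}\big(\rho(z_s)-\rho(z_{s'})\big)^2 .$$
Pair this with $e^{\beta_1H}$. Lemma 7 bounds the first term. For the second, use (3), (4) and $H(z)\ge H(z_s)/2-C$. This proves (5).

Choose $q>2$ with $W^1\subset L^q$. Define $\theta\in(0,1)$ by $\frac12=\frac\theta q+1-\theta$, and put $\beta_2=\beta_1/(2-2\theta)$. The Hölder and Sobolev inequalities give
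$$y_t:=\|\rho_t\|_{\beta_1}^2\le\langle1,\rho_t^q\rangle^{2\theta/q}\,\langle e^{\beta_2H},\rho_t\rangle^{2-2\theta}\le C_K\|\rho_t\|_+^{2\theta}.$$
With constants now depending on $K$, (5) yields
$$y_{t+1}\le y_t+\eta_t^2\big(C-c\|\rho_t\|_+^2\big)\le y_t+\eta_t^2\big(C-c'y_t^{1/\theta}\big).$$
While $y_t$ exceeds a large constant, $y_t^{1-1/\theta}$ increases by at least $c''\eta_t^2$ per step. Hence $y_t$ falls below a constant within slow time one, and it stays bounded afterwards. Summing the first inequality gives the last claim. ∎

To use a rough first integral on the lattice, we mollify it at a scale between $\eta^{2/3}$ and $\eta^{1/2}$. Fix a smooth, even, compactly supported probability density $\phi$. Write $\phi_\delta=\delta^{-d}\phi(\cdot/\delta)$ and $f_\delta=f*\phi_\delta$.

**Lemma 10.** *Let $f$ be a compactly supported first integral. Let $\eta\to0$ with $\delta\asymp\eta^{3/5}$. Uniformly over lattice functions $g$,*
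$$\langle g,P_tf_\delta-f_\delta\rangle=\eta^2\big(\mathcal B(\hat g,f)+o(1)\|g\|_-\big),$$
$$\langle P_t^*f_\delta-f_\delta,g\rangle=\eta^2\big(\mathcal B(f,\hat g)+o(1)\|g\|_-\big).$$
*Moreover, for each fixed $C$, $\sup_{|z'-z|\le C\eta}|f_\delta(z')-f(z)|\to0$ in $L^2(dz)$.*

*Proof.* For $k\ge1$ we have $\|f_\delta\|_{W^k}\le C_k\delta^{1-k}$. As in the DiPerna–Lions commutator estimate [14], $v\cdot\nabla f=0$ gives
$$v\cdot\nabla f_\delta(z)=\int\phi_\delta(z-z')\,\big(v(z)-v(z')\big)\cdot\nabla f(z')\,dz'.$$
Differentiating the kernel shows that $\|v\cdot\nabla f_\delta\|_{W^k}\le C_k\delta^{1-k}$.

We also have $\|v\cdot\nabla f_\delta\|_{W^{-1}}\le C\delta^2$. To see this, test against $h\in W^1$ and split $h(z)=h(z')+(h(z)-h(z'))$. In the first part, the kernel integrates in $z$ to $O(\delta^2)$ because $\phi$ is even. The second part is at most $C\delta^2\|\nabla h\|_{L^2}\|\nabla f\|_{L^2}$.

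Let $\Xi=\eta^{-2}(P_tf_\delta-f_\delta)$, viewed as a function on $\mathbb R^d$. It is supported in a fixed ball. Expand it in $\eta$:
$$\Xi=\eta^{-1}v\cdot\nabla f_\delta+\mathcal Lf_\delta+\Xi_3+\Xi_4 .$$
Here $\Xi_3$ is $\eta$ times a third-order differential operator with smooth coefficients applied to $f_\delta$, so $\|\Xi_3\|_{W^{-1}}\le C\eta/\delta$. The integral remainder satisfies $\|\Xi_4\|_{L^2}\le C\eta^2\delta^{-3}$. Since $\delta^2/\eta\to0$, we get $\Xi\to\mathcal Lf$ in $W^{-1}$. Expanding only to first order gives
$$\|\Xi\|_{W^k}\le C_k(\eta^{-1}\delta^{1-k}+\delta^{-1-k})\le C_k\delta^{-1-k}.$$

It remains to pass from integrals to sums. We have $\int\hat g\,\Xi=\langle g,\Xi*\tau\rangle$, where $\tau$ is the even tent kernel of the lattice, normalized to mass one. Taylor's formula and the Sobolev embedding on each cell give
$$\|\Xi-\Xi*\tau\|_0\le C\sum_{k=2}^{d+2}\eta^k\|\Xi\|_{W^k}\le C\eta^2\delta^{-3}\to0 .$$
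This proves the first identity.

The expansion of $P_t^*$ has first-order term $-v\cdot\nabla$, by (1), and second-order term the formal adjoint of $\mathcal L$. So the same proof gives the second identity. For the last claim, the oscillation of $f_\delta$ within distance $C\eta$ of $z$ is at most $C'\eta\,\delta^{-d}\int_{|z'-z|\le C'\delta}|\nabla f|$, which is $O(\eta)$ in $L^2$. ∎

## B Convergence for Interior Nash

This appendix and the next use the anytime schedule, except for Lemma 14, which holds for both schedules.

**Lemma 11.** *There is a probability density $\pi\in W^1$ with $\int H\pi<\infty$ that is a first integral and satisfies (2). Any probability density in $W^1$ that is a first integral and satisfies (2) is positive almost everywhere. For such a density, every ball $B$, every $L\ge1$ and every $g\in W^1(B)$ with $0\le g\le1$,*
$$\|g-g_B\|_{L^2(B)}\le C_B\Big(L^{-1}+e^{L/2}\Big(\int_B\pi|\nabla g|^2\Big)^{1/2}\Big),\tag{6}$$
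*where $g_B$ is the average of $g$ over $B$.*

*Proof.* Start the chain at $Y^1=0$. For $S\ge1$ and $I=[T,e^ST)$, put $\bar\rho=|I|^{-1}\sum_{t\in I}\eta_t^2\hat\rho_t$. By Lemmas 7 and 9, these probability densities have bounded $W^1$ norms and exponential moments, uniformly in $S$ and large $T$. Let $\pi_S$ be a weak limit point as $T\to\infty$.

For $\varphi\in C_c^\infty$,
$$\sum_{t\in I}\eta_t\,\mathbb E\big[\varphi(Z^{t+1})-\varphi(Z^t)\big]=\sum_{t\in I}\eta_t^2\,\mathbb E[v\cdot\nabla\varphi(Z^t)]+o(1).$$
The left side tends to zero by summation by parts. So $\pi_S$ is a first integral.

Let $f$ be a compactly supported first integral, and take $\delta=\eta_T^{3/5}$. The sum $\sum_{t\in I}\langle\rho_t,P_tf_\delta-f_\delta\rangle$ telescopes, so it is bounded independently of $S$ by Lemma 9. By Lemma 10 it equals $|I|\,\mathcal B(\bar\rho,f)+o(1)$. Hence $|\mathcal B(\pi_S,f)|\le C_f/S$. A weak limit point of $\pi_S$ as $S\to\infty$ is the required density.

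For positivity we use Moser's logarithmic estimate [21]. For a cutoff $\chi$, the function $\chi^2/(\pi+\varepsilon)$ is a compactly supported first integral. Insert it in (2), and put $\ell=\log(\pi+\varepsilon)$. Since $M$ is locally uniformly positive definite,
$$\|\chi\nabla\ell\|_{L^2}^2\le C_\chi\big(1+\|\chi\nabla\ell\|_{L^2}\big),$$
uniformly in $\varepsilon$. Also $\ell$ stays bounded on a fixed set of positive measure as $\varepsilon\to0$. Poincaré's inequality therefore gives $\log\pi\in W^1_{\rm loc}$.

Finally, let $\zeta=\min\{1,(1+L^{-1}\log\pi)_+\}$. Then $\|1-\zeta\|_{W^1(B)}\le C_B/L$ and $\zeta^2\le e^L\pi$. Poincaré's inequality for $\zeta g$ gives (6). ∎

**Lemma 12.** *Let $\pi\in W^1$ be any probability density that is a first integral and satisfies (2). For all $K,\varepsilon>0$ there is $S\ge4$ such that the following holds for all large $T$, with $t_0=\lfloor e^{-S}T\rfloor$. For every $z$ with $H(z)\le K$ and every $F:\mathbb L_T\to[0,1]$,*
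$$\Big|\mathbb E[F(Z^T)\mid Z^{t_0}=z]-\int\hat F\pi\Big|\le\varepsilon .$$

*Proof.* It suffices to prove the upper bound, since we can replace $F$ by $1-F$. Fix $S$, to be chosen below. Consider any sequence $T\to\infty$ with arbitrary admissible $z$ and $F$. We pass to subsequences freely.

*Step 1: localization.* Let $u_t=\mathbb E[F(Z^T)\mid Z^t=\cdot\,]$. Choose $C_1$ with $P_tH\le H+C_1\eta_t^2$, and put
$$g_t=\Big(u_t-S^{-2}\big(H+C_1|[t,T)|\big)\Big)_+ .$$
Both $g_t$ and $g_t^2$ satisfy the hypotheses of Lemma 8, and both vanish outside $\{H\le S^2\}$. By Lemma 7,
$$\mathbb EF(Z^T)\le\langle\rho_t,g_t\rangle+C_K/S\qquad(t_0\le t\le T).\tag{7}$$
Let $f=\chi\pi$, where the cutoff $\chi$ equals one on $\{H\le S^2+1\}$. Take $\delta=\eta_T^{3/5}$.

*Step 2: $f_\delta$ acts as an invariant density.* Let $h_t=g_t$ or $h_t=g_t^2$, and let $t_1=t_1(T)\in[t_0,T]$. We claim that
$$\sum_{t_1\le t<T}\langle f_\delta,P_th_{t+1}-h_t\rangle=\langle f_\delta,h_T\rangle-\langle f_\delta,h_{t_1}\rangle+o(1).\tag{8}$$
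The error term is $\sum_t\langle P_t^*f_\delta-f_\delta,h_{t+1}\rangle$. By Lemmas 8 and 10 it equals $\mathcal B(f,\bar h)+o(1)$, where $\bar h=\sum_t\eta_t^2\hat h_{t+1}$ is bounded in $W^1$.

For $\varphi\in C_c^\infty$,
$$\sum_t\eta_t\langle P_t^*\varphi-\varphi,h_{t+1}\rangle=\sum_t\eta_t\langle\varphi,P_th_{t+1}-h_t\rangle-\sum_t\eta_t\big(\langle\varphi,h_{t+1}\rangle-\langle\varphi,h_t\rangle\big).$$
The right side tends to zero, by Lemma 8 and summation by parts. The left side is $-\int\bar h\,v\cdot\nabla\varphi+o(1)$. So every weak limit point of $\bar h$ is a first integral supported in $\{H\le S^2\}$. Near this set $f=\pi$, and (2) gives $\mathcal B(f,\bar h)\to0$. This proves (8).

*Step 3: $g_t$ is nearly constant at some time.* Apply (8) to $g_t^2$ with $t_1=t_0$:
$$\sum_{t_0\le t<T}\langle f_\delta,\operatorname{Var}_tg_{t+1}\rangle\le1+o(1).$$
Combine this with Lemma 8 and Markov's inequality. In the second half of $[t_0,T)$, measured in slow time, there is a $t$ with
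$$\eta_t^{-2}\langle f_\delta,\operatorname{Var}_tg_{t+1}\rangle\le C/S,\qquad\|g_{t+1}\|_-\le C.$$
From now on let $t_1=t+1$. Along a subsequence, $\hat g_{t_1}\to g$ weakly in $W^1$ and strongly in $L^2$.

Fix a ball $B$ centered at the origin. By (4), $\int_B\underline f\,|\nabla\hat g_{t_1}|^2\le C_B/S$, where $\underline f(z)$ is the minimum of $f_\delta$ within distance $C_B\eta$ of $z$. Lemma 10 gives $\underline f\to f$ in $L^2$. Egorov's theorem and weak lower semicontinuity then give
$$\int_B\pi|\nabla g|^2\le C_B/S.\tag{9}$$

*Step 4: conclusion.* By Lemmas 7 and 9, the $\rho_{t_1}$ are tight and $\|\rho_{t_1}\|_0\le C_K$, uniformly in $S$. Choose $B$ so that $\pi$ and all $\rho_{t_1}$ have small mass outside $\frac12B$. Next choose $L$ large in (6), and then $S$ large. By (6), (9) and Cauchy–Schwarz, both $\int\pi g$ and $\langle\rho_{t_1},g_{t_1}\rangle$ are then within $\varepsilon/4+o(1)$ of $g_B$.

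Apply (8) to $g_t$. Its left side is nonnegative, so
$$\int\pi g=\langle f_\delta,g_{t_1}\rangle+o(1)\le\langle f_\delta,F\rangle+o(1)\le\int\hat F\pi+o(1).$$
With (7), this gives $\mathbb EF(Z^T)\le\int\hat F\pi+\varepsilon/2+C_K/S+o(1)$. We may take $S$ so large that $C_K/S<\varepsilon/4$. ∎

**Proof of Theorem 4.** Let $F$ be bounded and uniformly continuous. Condition on $Z^{t_0}$, which is tight by Lemma 7, and apply Lemma 12. This gives $\mathbb EF(Z^T)\to\int F\pi$ from every start. The argument applies to every density with the stated properties, so there is only one. ∎

**Proof of Theorem 1 for fully mixed equilibria.** Let $\nu$ be the image of $\pi$ under $x(\cdot)$. For each cutoff $\chi$ and coordinate $k$,
$$0=\int\pi\,v\cdot\nabla(z_k\chi)=\int\pi\chi v_k .$$
Letting $\chi\uparrow1$ gives $\Pi A\bar x=0$, so $\bar x$ is a Nash equilibrium. Under (U), $x(\cdot)$ is a diffeomorphism from $\mathcal Y=\mathcal V$ onto the relative interior of $\mathcal X$. Hence $\nu$ is equivalent to Lebesgue measure. ∎

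## C The Rate of Convergence

We first turn Lemma 12 into a contraction, following the pattern of Harris' theorem [18]. Put $\|u\|_*=\inf_{\ell\in\mathbb R}\sup|u-\ell|/(1+H)$.

**Lemma 13.** *There is $\alpha_0>0$ such that $u_t=\mathbb E[u_T(Z^T)\mid Z^t=\cdot\,]$ satisfies $\|u_t\|_*\le C(t/T)^{\alpha_0}\|u_T\|_*$ for $t\le T$.*

*Proof.* Suppose $|u_T|\le1+H$. Let $F$ be its truncation to $[-L,L]$, and put $\ell=\int\hat F\pi$. Then $|\ell|\le C$, independently of $L$. Take $t_0$ as in Lemma 12.

If $H(z)>K$ and $K$ is large, Lemma 7 gives
$$|u_{t_0}(z)-\ell|\le C+e^{-2}H(z)\le\tfrac12(1+H(z)).$$
If $H(z)\le K$, Lemmas 7 and 12 give $|u_{t_0}(z)-\ell|\le C_K/L+2L\varepsilon$. This is at most $\frac12$ if we choose $L$ large and then $\varepsilon$ small.

Thus $\|u_{t_0}\|_*\le\frac12\|u_T\|_*$ for all large $T$. Iterate. By Lemma 7, any leftover interval costs only a constant factor. ∎

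Now assume rational payoffs. There is then an integer $b\ge1$ with $ba_s\in\mathbb Z^d$ for all $s$. At times $t\in b\mathbb N$, the unscaled vector $Y^t$ lies in one fixed translate $\mathbb L$ of $\mathbb Z^d$.

Regard laws and functions at these times as living on $\mathbb L$. Their norms are those of the corresponding densities and functions of $z=\eta_ty$. The spare weight $e^{\beta_0H}$ in $\|\cdot\|_+$ absorbs polynomial factors in $z$ and the replacement of $\eta_t$ by $\eta_{t\pm b}$.

For a list $\omega=(s_0,\dots,s_{b-1})$ of pure profiles, put
$$a_\omega=\sum_ja_{s_j}\in\mathbb Z^d,\qquad q^t_\omega(y)=\prod_jp_{s_j}\Big(\eta_{t+j}\Big(y+\sum_{l<j}a_{s_l}\Big)\Big).$$
Let $\Delta_ku=u(\cdot+\mathbf e_k)-u$, where $\mathbf e_k$ is the $k$th unit vector. Define
$$Q_tu=\sum_\omega q^t_\omega\,u(\cdot+a_\omega),\qquad R_tu=\sum_\omega(y\cdot\nabla q^t_\omega)\,u(\cdot+a_\omega),\qquad Du=\sum_ky_k\Delta_ku .$$
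So $Q_t$ is the $b$-step kernel and $D$ is a discrete generator of dilations. The next lemma says that playing for longer and increasing the learning rate have the same effect, up to a term that telescopes in time and a small error.

**Lemma 14.** *For either schedule, every bounded $u$ and every signed measure $\mu$,*
$$|R_tu|^2\le C\big(Q_t(u^2)-(Q_tu)^2\big),\tag{10}$$
$$\mu(Q_tu-u)=\mu(R_tu)+\mu(Q_tDu-DQ_tu)+O\big(\eta_t^2\|\mu\|_+\|u\|_-\big).\tag{11}$$

*Proof.* Under the probabilities $q_\omega$, the variable $y\cdot\nabla\log q_\omega$ has mean zero. Its second moment is bounded, by the last part of (3) applied to each of the $b$ factors. Cauchy–Schwarz gives (10).

Write $\approx$ for equality up to the error in (11). Call a coefficient $\zeta$ *slow* if $|\zeta|+\eta^{-1}|\Delta\zeta|\le C(1+\eta|y|)$. For slow $\zeta$ and a bounded $a\in\mathbb Z^d$,
$$\mu\big(\zeta\,\Delta_ku(\cdot+a)\big)\approx\mu(\zeta\,\Delta_ku).$$
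Indeed, after moving the shift onto $\mu\zeta$, the difference of $\mu\zeta$ and the factor $\Delta_ku$ each contribute one power of $\eta$. Writing $a$ as a sum of unit steps, we obtain, for bounded $a,a'\in\mathbb Z^d$,
$$\mu\big(\zeta\,[u(\cdot+a'+a)-u(\cdot+a')]\big)\approx\mu(\zeta\,a\cdot\Delta u).$$

The discrete product rule and $\sum_\omega\Delta_kq_\omega=0$ give the exact identity
$$QDu-DQu=\sum_\omega q_\omega\,a_\omega\cdot\Delta u(\cdot+a_\omega)-\sum_{\omega,k}y_k(\Delta_kq_\omega)\big[u(\cdot+\mathbf e_k+a_\omega)-u(\cdot+\mathbf e_k)\big].$$
The coefficients $q_\omega$, $y_k\Delta_kq_\omega$ and $y\cdot\nabla q_\omega$ are slow. Also $\sum_ky_k\Delta_kq_\omega=y\cdot\nabla q_\omega+O(\eta^2|y|)$. So $\mu$ of the first sum is $\approx\mu(Qu-u)$, and $\mu$ of the second is $\approx\mu(Ru)$. ∎

**Proof of Theorem 3 for fully mixed equilibria.** Since $\mathbb E|X^{t+1}-X^t|\le C\eta_t$, we may take $T\in b\mathbb N$ large. Let $F:\mathbb R^d\to[0,1]$ have first and second derivatives bounded by a fixed constant. For $t\in b\mathbb N$, let $\mu_t$ be the law of $Y^t$, and put
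$$u_t=\mathbb E[F(Z^T)\mid Y^t=\cdot\,],\qquad J_t=\mu_t(Q_tu_{t+b}-u_{t+b}),\qquad V_t=\mu_t(Du_t),$$
$$E_t=1+\|\mu_{t-b}\|_+^2+\|\mu_t\|_+^2+\|u_t\|_-^2+\|u_{t+b}\|_-^2 .$$
Lemmas 7–9 give $\sum_{n\le t\le2n}E_t\le Cn$ for $n\ge\sqrt T$, where the sum is over $t\in b\mathbb N$ with $t\le T-b$. They also give $|V_t|\le C\|u_t\|_-$. In particular $|V_T|\le C$.

The difference $(\mu_t-\mu_{t-b})(y)$ is a sum of terms $(q_\omega\mu_{t-b})(y-a_\omega)-(q_\omega\mu_{t-b})(y)$. Hence
$$\|\mu_t-\mu_{t-b}\|_{2\beta_0}\le C\eta_t\|\mu_{t-b}\|_+.\tag{12}$$

Because $\mu_t(u_t)$ is constant in $t$,
$$J_t-J_{t-b}=\mu_{t-b}\big((Q_t-Q_{t-b})u_{t+b}\big).\tag{13}$$
Taylor expansion gives
$$q^t_\omega-q^{t-b}_\omega=-\frac b{2t}\,y\cdot\nabla q^t_\omega+O\big(\eta_t^3(1+|z|)^2\big).$$
The errors sum to zero over $\omega$, so they multiply only differences of $u_{t+b}$. Using (12) and then (11),
$$J_t-J_{t-b}=-\frac b{2t}\mu_t(R_tu_{t+b})+O(t^{-2}E_t)=-\frac b{2t}\big(J_t-V_{t+b}+V_t\big)+O(t^{-2}E_t).$$
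Multiply by $\sqrt{t-b}$ and rearrange:
$$\sqrt t\,J_t-\sqrt{t-b}\,J_{t-b}=\frac b2\big(\eta_{t+b}V_{t+b}-\eta_tV_t\big)+O(t^{-3/2}E_t).$$

Choose $t_1\in b\mathbb N\cap[\sqrt T,2\sqrt T]$ with $E_{t_1}\le C$. Summing from $t_1$ to $T-b$ gives
$$\sqrt{T-b}\,J_{T-b}=\sqrt{t_1-b}\,(\mu_{t_1}-\mu_{t_1-b})(u_{t_1})+O(t_1^{-1/2}).$$
The left side equals $b\,\mathbb E[v\cdot\nabla F(Z^T)]+O(\eta_T)$. By (12) and Lemma 13, the first term on the right is $O(\|u_{t_1}\|_*)=O(T^{-\alpha_0/2})$. So for some $\alpha>0$,
$$|\mathbb E[v\cdot\nabla F(Z^T)]|\le CT^{-2\alpha}.$$

Take $F=\frac12+z_k\chi(H/K)/(C'K)$. Here $\chi$ is a fixed smooth bump function equal to one on $[0,1]$, $K=T^\alpha$, and $C'$ is a large constant. Then $v\cdot\nabla F=v_k\chi(H/K)/(C'K)$, and so
$$|\mathbb Ev_k(Z^T)|\le CKT^{-2\alpha}+C\,\mathbb P(H(Z^T)>K)\le CT^{-\alpha}.$$
Since $\mathbb Ev(Z^T)=\Pi A\,\mathbb EX^T$, the theorem follows. ∎

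The starting state entered this proof only through the exponential moments of $H(Z^t)$ for $t\ge\sqrt T/4$.

## D Fixed Learning Rates

Keep rational payoffs and the period $b$, and use the fixed schedule. The chain is now homogeneous, so we may start it at time $0$.

**Lemma 15.** *Let $\eta\to0$ with $H(Z^0)$ bounded. Let $T,h\in b\mathbb N$ satisfy $\eta^2T\to\infty$ and $\eta^2h\to0$. Then the total variation distance between the laws of $Z^T$ and $Z^{T+h}$ tends to zero.*

*Proof.* Take any functions $F=F_\eta$ with values in $[0,1]$, and put $u_t=P^{T-t}F$. By Lemma 8 there is $t_1\in b\mathbb N$ with $\eta^2t_1\in[2,3]$ and $\|u_{t_1}\|_-\le C$. Along a subsequence, $\hat u_{t_1}\to f$ in $L^2_{\rm loc}$, with $f\in W^1_{\rm loc}$.

*Step 1: $f$ is a first integral.* Fix $\varphi\in C_c^\infty$. Let $\mu_t$ be the signed measure that has density $\varphi$ at time $t_1-b$ and then evolves with the chain. Define $J_t$ and $V_t$ as in Appendix C. By (13), $J_t$ has a constant value $J$. Evaluating it at $t_1-b$ gives
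$$J=-b\eta\,\langle v\cdot\nabla\varphi,u_{t_1}\rangle+O(\eta^2).$$

Fix $S\ge1$. Choose $t_2\in b\mathbb N$ with $\eta^2(t_2-t_1)\in[S,S+1]$ and $\|u_{t_2}\|_-\le C$. For small $\eta$ we have $t_2\le T$. Sum (11) over the $n=(t_2-t_1)/b$ blocks:
$$nJ=\sum_t\mu_t(Ru_{t+b})+V_{t_2}-V_{t_1}+O\Big(\sum_t\eta^2\|\mu_t\|_+\|u_{t+b}\|_-\Big).$$
By (5) and Lemma 8, everything after the first sum is bounded by a constant $C_{S,\varphi}$.

For the first sum, $|\mu_t|$ is dominated by the evolution of $|\varphi|$. The process $u_t(Z^t)$ is a martingale in $[0,1]$, so its conditional variances have expected sum at most one. By (10) and Cauchy–Schwarz, the first sum is at most $C_\varphi\sqrt n$ in absolute value. Therefore
$$|J|/\eta\le C_\varphi S^{-1/2}+C_{S,\varphi}\,\eta .$$
Let $\eta\to0$ and then $S\to\infty$. We obtain $\int f\,v\cdot\nabla\varphi=0$.

*Step 2: long shifts.* Let $\chi$ be a cutoff. Lemma 10 applies to $\chi f$. Together with Lemma 8 it gives
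$$|\langle(\chi f)_\delta,u_{t_1-h}-u_{t_1}\rangle|\le C\sum_{t_1-h<t\le t_1}\eta^2\|u_t\|_-\le C\sqrt{\eta^2h}\to0 .$$
Also $\|(\chi f)_\delta-\chi u_{t_1}\|_0\to0$. Next, $u_t^2\le P(u_{t+1}^2)$ and $P^*\chi=\chi+O(\eta^2)$ imply
$$\langle\chi,u_{t_1-h}^2-u_{t_1}^2\rangle\le C\eta^2h .$$
Combining these estimates,
$$\langle\chi,(u_{t_1-h}-u_{t_1})^2\rangle=\langle\chi,u_{t_1-h}^2-u_{t_1}^2\rangle-2\langle\chi u_{t_1},u_{t_1-h}-u_{t_1}\rangle\le o(1).$$
By Lemmas 7 and 9, the $\rho_{t_1}$ are tight and $\|\rho_{t_1}\|_0$ is bounded. Hence
$$\mathbb EF(Z^{T+h})-\mathbb EF(Z^T)=\langle\rho_{t_1},u_{t_1-h}-u_{t_1}\rangle\to0 .$$
The functions $F_\eta$ were arbitrary, which proves the lemma. ∎

**Proof of Theorem 5 for fully mixed equilibria.** Put $h_*=\lceil\sqrt{T/\eta}\,\rceil$, so that $\eta^2h_*\to0$. Lemma 15 holds along every choice of shifts $h\le h_*$ in $b\mathbb N$. Rounding a time to a multiple of $b$ changes $v(Z^t)$ by $O(\eta)$. So $\mathbb Ev(Z^{T+h})=\mathbb Ev(Z^T)+o(1)$, uniformly in $h\le h_*$. Averaging over $h$,
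$$\mathbb Ev(Z^T)=\frac{\mathbb E[Z^{T+h_*}-Z^T]}{\eta h_*}+o(1).$$
The numerator is $O(\eta^2T)$ by Lemma 7. Thus $|\Pi A\,\mathbb EX^T|\le C\sqrt{\eta^3T}+o(1)\to0$. ∎

## E Pure Strategies

Let $G(x)$ be block diagonal with blocks $r_i(\operatorname{diag}x_i-x_ix_i^\top)$. In the original coordinates, $\nabla^2H=G(x(z))$. Using the Frobenius norm, define the continuous function
$$\kappa(x)=\|G(x)^{1/2}AG(x)^{1/2}\|^2\qquad(x\in\mathcal X).$$
Up to normalization, this is the volume expansion coefficient of [10].

**Proof of Theorem 6 for fully mixed equilibria.** We have $M-vv^\top=\sum_ir_i^{-1}\bar A\,\nabla^2H_i\,\bar A^\top$. Each column of this matrix is $\bar A$ applied to a gradient, so it is divergence free. Using (1),
$$\operatorname{div}\operatorname{div}M=\operatorname{div}\operatorname{div}(vv^\top)=\operatorname{tr}(\bar AG\bar AG)=-\kappa .$$
Hence $m_t=P_t^*1$ satisfies
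$$\log m_t(Z^{t+1})=\eta_t^2\big(\gamma d-\tfrac12\kappa(X^t)\big)+O(\eta_t^3).$$
Jensen's inequality gives $\rho_{t+1}\log(\rho_{t+1}/m_t)\le P_t^*(\rho_t\log\rho_t)$. So $\mathcal E_t=\langle\rho_t,\log\rho_t\rangle$ obeys
$$\mathcal E_{t+1}\le\mathcal E_t+\eta_t^2\big(\gamma d-\tfrac12\mathbb E\kappa(X^t)\big)+C\eta_t^3.\tag{14}$$
Moreover,
$$-C-d\log(1+\mathbb E|Z^t|)\le\mathcal E_t\le\log\|\rho_t\|_0^2 .$$
The lower bound comes from comparison with the lattice density proportional to $\exp(-|z|/(1+\mathbb E|Z^t|))$. The upper bound is Jensen's inequality.

Sum (14) from slow time one onward, and use Lemmas 7 and 9. For the fixed schedule,
$$\frac1T\sum_{t\le T}\mathbb E\kappa(X^t)\le C\Big(\frac{\log(\eta^2T)}{\eta^2T}+\eta\Big)\to0 .$$
For the anytime schedule we get $\int\kappa\,d\nu\le d$. When all $r_i=r$, the function $\kappa/r^2$ does not depend on $r$, and its integral tends to zero as $r\to\infty$.

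Let $\nu_\infty$ be a weak limit point of $\frac1T\sum_{t\le T}\operatorname{Law}(X^t)$ in part 1, or of $\nu$ in part 2. It is supported on $\{\kappa=0\}$. It is also invariant under the replicator flow $\dot x=G(x)Ax$ on $\mathcal X$. In part 1 this follows by telescoping smooth test functions, since $\eta\to0$ and $\eta T\to\infty$. In part 2 each $\nu$ is invariant, and $r$ only rescales the time of the flow.

Suppose $\kappa(x)=0$, with $x$ in the relative interior of a face. The range of $G(x)$ is the tangent space of that face, so $\langle\xi,A\xi'\rangle=0$ for all tangent vectors $\xi,\xi'$. Payoff differences between an agent's actions in the face are therefore constant on the face. They are nonzero because the game has no ties. So the orbit of $x$ converges to a vertex. By Poincaré recurrence, $\nu_\infty$ is supported on the vertices.

Finally, for any random $X_i\in\mathcal X_i$, rounding to a nearest vertex shows that
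$$d_W(\operatorname{Law}(X_i),\sigma_i)\le C\big(\mathbb E\operatorname{dist}(X_i,\text{vertices})+|\mathbb EX_i-x_i^*|\big).$$
In part 2 the last term is zero by Theorem 1. In part 1 it tends to zero uniformly on $\varepsilon T\le t\le T$ for each $\varepsilon>0$, by Theorem 5 and (U). This proves both parts. ∎

## F Convergence for Non-Interior Nash

Assume (U), and suppose $x^*$ is not fully mixed. Call an action *unused* if $x^*_{ik}=0$.

*Unused actions are strictly worse against $x^*$.* Consider the linear program of [6]: minimize $\sum_iw_i$ subject to $x\in\mathcal X$ and $w_i\ge(Ax)_{ik}$. An optimal $x$ minimizes $\operatorname{gap}$. By antisymmetry, an optimal vector of multipliers for the constraints $w_i\ge(Ax)_{ik}$ is also a point of $\mathcal X$ that minimizes $\operatorname{gap}$. So both equal $x^*$. The Goldman–Tucker theorem [17] states that a solvable linear program has an optimal primal–dual pair in which every inequality has positive slack or a positive multiplier. This gives the claim.

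The game restricted to $\mathcal X^*$ therefore has $x^*$ as its unique equilibrium, and $x^*$ is fully mixed there. Indeed, the equilibrium set of the restricted game is convex, and its points near $x^*$ are equilibria of the full game.

*Unused actions are abandoned.* Let $\bar e^t=(t-1)^{-1}\sum_{j<t}e_{s^j}$. The standard regret bound for exponential weights with nonincreasing rates is $C(\eta_t^{-1}+\sum_{j<t}\eta_j)$ [9, Chapter 2]. Summing it over the agents gives
$$(t-1)\operatorname{gap}(\bar e^t)\le\sum_{j<t}\langle X^j,Ae_{s^j}\rangle+C\Big(\eta_t^{-1}+\sum_{j<t}\eta_j\Big).$$
The first sum is a martingale with bounded increments, since $\langle X^j,AX^j\rangle=0$.

Let $t\ge t_*$. Here $t_*$ is large for the anytime schedule, and $t_*=\lceil\eta^{-2}\rceil$ with $\eta$ small for the fixed schedule. By Azuma's inequality and (U), $\bar e^t$ lies in a prescribed small neighborhood of $x^*$ with probability at least $1-e^{-ct}$. On this event each unused action trails a used one by at least $ct$ in cumulative payoff. Thus, for every unused action,
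$$\mathbb EX^t_{ik}\le Ce^{-c\eta_tt}\qquad(t\ge t_*).\tag{15}$$
For the anytime schedule, the same bound holds for large $t$ after conditioning on any finite history.

*Coupling.* At time $t_*$, start stochastic MWU in the restricted game from the same cumulative payoffs. While the two processes agree, the restricted strategies are the original ones conditioned on used actions. So the processes can be coupled to agree until an unused action is drawn. By (15), they separate with probability at most $Ce^{-c\sqrt{t_*}}$ for the anytime schedule, and $o(1)$ for the fixed schedule. While they agree, (15) also bounds the expected distance between their mixed strategies.

*Theorem 1 and Theorem 6(2).* Theorem 4 gives the same limit for every starting state of the restricted process. Let $t\to\infty$ and then $t_*\to\infty$. The full process therefore has the limit law of the restricted one.

*Theorem 3.* Take $t_*=\lceil T^{1/5}\rceil$. The restricted process starts with $H\le C\sqrt{t_*}$. By Lemma 7, its exponential moments are uniformly bounded for $t\ge t_*^2$, and so for $t\ge\sqrt T/4$. Appendix C applies with uniform constants, and the coupling error is smaller than every negative power of $T$.

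*Theorem 5 and Theorem 6(1).* In the full game,
$$v\cdot\nabla H=\langle x-x^*,Ax\rangle=\langle x,Ax^*\rangle\le0 .$$
So $\mathbb EH(Z^{t_*})\le H(0)+C\eta^2t_*\le C$. Conditioning the strategies on used actions can only decrease $H$. The starting states of the restricted process are therefore tight. Appendices D and E apply to every bounded family of starting states, and $t_*=o(T)$. This completes the proofs. ∎
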